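# On the Long-Horizon Value of Markov Policies in Communicating Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that may consult the clock, but not its past, is a natural compromise between stationary and history-dependent control of a robust Markov decision process (RMDP). Wang, Si, Blanchet, and Zhou showed that the dynamic programming principle can fail for such Markov controllers against a time-homogeneous, non-convex, S-rectangular adversary. They asked whether other optimality equations can replace it. We show that no finite system of equations of the usual kind can, even approximately, and even under the bounded-diameter assumption of their asymptotic optimality theorem.

For every $\epsilon>0$ we construct such an RMDP, with one uncertain state, whose normalized Markov value has limit inferior at most $\epsilon$ and limit superior $1$ as the discount factor tends to one. For finite ambiguity sets we prove that the limit exists, but that no algorithm distinguishes a limit above $1-\epsilon$ from one below $\epsilon$. Both negative results come from a theorem that simulates any open-loop robust control problem, absorbing states included, inside a fully observed communicating RMDP.

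## 1 Introduction

Robust reinforcement learning is tractable largely because rectangular ambiguity sets lead to Bellman equations. Wang et al. (2023) determined when this happens for each pairing of a history-dependent, Markov, or time-homogeneous controller with an adversary of one of these three types. Against a time-homogeneous adversary with a non-convex S-rectangular set, the dynamic programming principle (DPP) is guaranteed only for time-homogeneous controllers.

Their Theorem 6 repairs one of the two failures. If all kernels are communicating with bounded diameter, a history-dependent controller can learn the kernel and is asymptotically optimal. The other failure, that of Markov controllers, leaves two questions.

1. **Characterization.** Is the Markov value described by some other optimality equation, at least approximately for long horizons? This is a case of the first open question in their conclusion.
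2. **Computation.** Can its long-horizon limit be computed?

There is reason to expect positive answers. The state is observed, every state can be reached quickly from every other, and the two neighboring policy classes have well-behaved limits. We show that both answers are negative, by the largest possible margin.

### 1.1 Results and Methodology

Table 1 summarizes the normalized max-min value as the discount factor $\gamma$ tends to one. The bold entries are new. The first row and first column follow from the DPP of Wang et al. (2023). The last column follows from their learning argument; see also Wang and Si (2026).

**Table 1.** Randomized controller versus time-homogeneous S-rectangular adversary, with bounded diameter and rational data.

| Ambiguity sets | Time-homogeneous controller | Markov controller | History-dependent controller |
|---|---|---|---|
| Convex polytopes | Bellman value | Bellman value | Bellman value |
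| Finite | Computable limit | **Limit exists, but cannot be approximated** | Computable limit |
| Finite unions of segments | Limit exists | **Can oscillate between $\epsilon$ and $1$** | Limit exists |

The bold entries also hold for deterministic controllers. They rest on Theorem 1, which overcomes two obstacles.

**Rectangularity.** Uncertainty at different states is independent, so we concentrate it in one state. The kernel there has no memory. We therefore store the simulated state in the *time* of the next visit, encoded with a key that the adversary chooses.

**Communication.** Every loss must be reversible under each individual kernel. We arrange that a Markov controller, which can neither know nor learn the key, destroys the stored information whenever it attempts a reversal.

### 1.2 Literature Review

The DPP under rectangularity goes back to Iyengar (2005), Nilim and El Ghaoui (2005), and Wiesemann et al. (2013). Beyond it, Li (2025) proved that optimizing Markov policies against two kernels is NP-hard over a finite horizon, and raised the long-run case. Suilen and Pérez (2026) proved undecidability of the exact threshold problem for history-dependent policies in non-rectangular RMDPs. Their discount factor is fixed, and their value can be approximated. Grand-Clément and Vieille (2025) showed that Markov strategies can fail to be nearly Blackwell optimal against a stationary opponent in absorbing games.

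Discounted values without a limit were found by Vigeral (2013) and Ziliotto (2016), and amplified by Renault and Ziliotto (2020). Those games have absorbing states, together with hidden states or data that are not semi-algebraic. Bolte et al. (2015) explained convergence through definability. Section 4 borrows Ziliotto's trade-off between waiting and risk. Our contribution is to realize such behavior in an observed, polyhedral, S-rectangular model of bounded diameter.

The undecidability result that we reduce from is due to Condon and Lipton (1989) and Madani et al. (2003). Our existence proof extends the compactness method of Rosenberg et al. (2002) and Renault (2011) to a minimum of several payoffs. Letting an untrusted party carry state under a secret key is the idea behind SYN cookies (Bernstein, 1996). Some such device is needed, because a clock and a few memory states already suffice to test hypotheses (Cover, 1969).

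### 1.3 Remark on Paper Organization

Section 2 gives the definitions, and Section 3 presents the simulation theorem. Section 4 constructs the oscillating example, and Section 5 treats finite ambiguity sets. The longer proofs are in the appendices.

## 2 Robust MDPs and Open-Loop Problems: Definitions

### 2.1 The Max-Min Values

An RMDP has finite state and action spaces $S$ and $A$, an initial state, rewards $r:S\times A\to[0,1]$, and an S-rectangular set of kernels $\mathcal P=\prod_s\mathcal P_s$. The adversary chooses one $p\in\mathcal P$ for all time. Put

$$V_\gamma(\pi,p)=(1-\gamma)\,E^{\pi,p}\sum_{t\ge0}\gamma^t r(X_t,A_t).$$

We write $V^{\rm H}_\gamma\ge V^{\rm M}_\gamma\ge V^{\rm S}_\gamma$ for $\sup_\pi\inf_pV_\gamma(\pi,p)$ over history-dependent, Markov, and time-homogeneous policies. A Markov policy chooses its action from $t$ and $X_t$. Our theorems hold both for randomized and for deterministic controllers.

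A kernel has *diameter at most $D$* if, for any two states, some policy leads from the first to the second in expected time at most $D$.

### 2.2 Open-Loop Problems

**Definition 1.** An *open-loop problem* consists of a finite state set $Z$, a finite alphabet $\Sigma$, an initial state $z_0$, a reward $\rho:Z\to\{0,1\}$ that is not identically zero, and a nonempty set $\Theta$. Each $P\in\Theta$ is a family $(P_a)_{a\in\Sigma}$ of stochastic matrices on $Z$. A word $w\in\Sigma^{\mathbb N}$ generates the chain $z_{j+1}\sim P_{w_j}(z_j,\cdot)$. Define

$$J_\beta(w,P)=(1-\beta)\sum_{j\ge0}\beta^jE\rho(z_j),\qquad \underline J_\beta=\sup_w\inf_PJ_\beta,\qquad \overline J_\beta=\inf_P\sup_wJ_\beta .$$

No rectangularity or communication is assumed here.

## 3 Simulation of Open-Loop Problems

**Theorem 1 (Simulation).** *For every open-loop problem and every $\epsilon>0$, there are an RMDP and integers $N,D$ with the following properties.*

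1. *All sets $\mathcal P_s$ but one are singletons. The remaining one is a finite union of affine images of $\Theta$. Every kernel has diameter at most $D$.*
2. *$V^{\rm H}_\gamma\to1$ as $\gamma\to1$.*
3. *For every $\gamma\in(0,1)$, with $\beta=\gamma^N$,*
$$1-(1+\epsilon)(1-\underline J_\beta)-2N(1-\gamma)\ \le\ V^{\rm M}_\gamma\ \le\ \overline J_\beta+\epsilon+(1-\gamma).$$

*The rewards and affine maps are rational, and can be computed from $(Z,\Sigma,z_0,\rho)$ and a rational $\epsilon$.*

The proof is in Appendix A. We describe the RMDP here.

### 3.1 The Construction

Let $C=|Z||\Sigma|$. We will choose an integer $R\ge1$ and then a large even integer $h$. Put

$$n=h^4\ge4R+8,\qquad m=n^5,\qquad N=nm.$$

Elements of $\mathbb Z_N$ are called *positions*. For $0\le k<n$, *segment $k$* is $\{km,\dots,km+m-1\}$.

**States and rewards.** There is a *hub* $c$, which is the initial state, and there are states $(d,b)$ for $1\le d<2N$ and $b\in\{0,1\}$. Under every action, $(d,b)$ moves to $(d-1,b)$, where $(0,b)$ means $c$. The reward is $1$ at $c$ and $b\,\mathbf 1\{d<2m\}$ at $(d,b)$.

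A *jump of length $\ell$ on line $b$* is a transition from $c$ to $(\ell-1,b)$. If it is launched at time $t$, it lands at the hub at time $t+\ell$.

**Actions.** An action is either a special symbol $\star$, or a pair of a *label* $i\in\mathbb Z_N$ and a letter in $\Sigma$.

**Keys.** A *register of segment $k$* is a triple $u=(k,z,a)$ with $z\in Z$ and $a\in\Sigma$. Fix $a_0\in\Sigma$. The *initial registers* are $(k,z_0,a_0)$ for $1\le k\le n/2$. A *key* consists of:

- a position $\sigma(u)$ in the segment of $u$, for each register $u$;
- $h^2$ further positions, called *sinks*;
- an integer $k^*$ with $n/2<k^*\le3n/4$.

A key is *valid* if all these positions are distinct and each nonzero residue is the difference of at most two ordered pairs of them. The labels in the range $\mathcal L$ of $\sigma$ are called *live*.

**Transitions at the hub.** The set $\mathcal P_c$ has one element for each valid key and each $P\in\Theta$, defined by three rules.

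1. Suppose the action is $(\sigma(u),a')$ with $u=(k,z,a)$. If $k^*<k\le k^*+R$ and $a'\ne a$, use rule 2. Otherwise let
$$u'=\begin{cases}(k+1,z,a')&\text{if }k=k^*,\\ (0,z',a)\ \text{ with } z'\sim P_a(z,\cdot)&\text{if }k=n-1,\\ (k+1,z,a)&\text{otherwise.}\end{cases}$$
Make a *short jump* on line $\rho(z)$, with length in $[1,2m)$ congruent to $\sigma(u')-\sigma(u)$ modulo $N$.
2. For any other action with label $i$, draw a sink $x$ uniformly. Make a *long jump* on a uniformly random line, with length in $(N,2N]$ congruent to $x-i$.
3. For the action $\star$, draw an initial register $u$ uniformly. Make a long jump as in rule 2, with $x=\sigma(u)$ and $i=0$.

### 3.2 Why the Controller Cannot Cheat

The intended policy plays $\star$ once and then announces the time modulo $N$ as its label. Whenever the chain is at the hub, this label is the position of its current register. Each period of $N$ steps thus reads one letter, confirms it $R$ times, and performs one open-loop transition.

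The action $\star$ cannot serve as a reset. The controller would have to remember when the chain received it, and that time is spread over many values.

The controller could instead try to steer the chain out of the sinks with false labels. There are only $\sqrt n$ sinks, so it must falsify about $m\sqrt n$ positions to find one. A working simulation visits all $n$ segments in each period, and is destroyed after only $O(m)$ positions have been falsified.

## 4 Absence of a Limit Value: A Counterexample

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is an RMDP of bounded diameter, with one uncertain state whose ambiguity set is a finite union of line segments with rational endpoints, such that*

$$\liminf_{\gamma\to1}V^{\rm M}_\gamma\le\epsilon,\qquad \limsup_{\gamma\to1}V^{\rm M}_\gamma=1=\lim_{\gamma\to1}V^{\rm H}_\gamma .$$

Since $V^{\rm S}_\gamma$ is semi-algebraic in $\gamma$, it converges, and its limit is at most $\epsilon$. So along one sequence of horizons the clock is as valuable as the entire history, and along another it is almost worthless.

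**Corollary 2.1 (No optimality equation).** *In this RMDP, every function $F:(0,1)\to\mathbb R$ definable in an o-minimal expansion of the real field satisfies*

$$\limsup_{\gamma\to1}|F(\gamma)-V^{\rm M}_\gamma|\ge\frac{1-\epsilon}2 .$$

*Proof.* By the monotonicity theorem (van den Dries, 1998), $F$ has a limit in $[-\infty,\infty]$. ∎

**Remark 1.** The real exponential field is o-minimal (Wilkie, 1996). The corollary therefore covers any value determined by finitely many equations and inequalities in finitely many real unknowns, built from polynomials, exponentials, logarithms, and finite-dimensional suprema and infima. This includes Bellman equations on any finite enlargement of the state space. Its constant cannot be improved beyond $1/2$, which is achieved by $F\equiv1/2$.

Theorem 2 follows by applying Theorem 1 to the next example.

### 4.1 An Oscillating Open-Loop Problem

Let $\Sigma=\{0,1,\#\}$, $K=2^{25}$, and $\alpha=K^{-2}$. The *searching states* are the initial state $\rm I$, a state $\rm T$, and the nine pairs $(\xi,\xi')\in\{-1,0,1\}^2$. The other states are $\rm G$, $\rm G'$, and the absorbing states $\top$ and $\bot$. The reward is $1$ at $\rm G$ and $\top$, and $0$ elsewhere.

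Write $\omega(\xi,\xi')=\alpha^2K^{\xi-2\xi'}$. The transitions are as follows, with all unlisted probability going to $\rm I$.

- On $0$ or $1$, the state $\rm T$ stays put with probability $\alpha$.
- On $0$, the pair $(\xi,\xi')$ stays put with probability $\omega(\xi,\xi')$. On $1$, it moves to each $(\xi',\xi'')$ with probability $\omega(\xi',\xi'')/8$.
- On $\#$, the state $\rm T$ moves to $\rm G$, and each $(\xi,0)$ moves to $\bot$. Every other searching state *enters a trial*: it moves to $\rm T$ with probability $\alpha$, and to each $(1,\xi')$ with probability $\omega(1,\xi')/8$.
- On every letter, $\rm G$ moves to $\rm G'$ with probability $y$ and otherwise stays put. The state $\rm G'$ moves to $\top$ with probability $y$.

The adversary chooses $y\in[0,1]$, so $\Theta$ is a line segment.

**Proposition 1.** *This problem satisfies $\limsup_{\beta\to1}\underline J_\beta=1$ and $\liminf_{\beta\to1}\overline J_\beta=0$.*

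The adversary's best scale is $y\approx\sqrt{1-\beta}$. To compete with it, the controller needs trials of length about $\log(1/y)/\log(1/\alpha)$. A trial can be made safe when its length is $2^k-1$, but is always too risky when the binary expansion of its length alternates often. The proof is in Appendix B.

## 5 Finite Ambiguity Sets

The continuum of kernels in Theorem 2 is necessary. Removing it restores the limit, but does not make the limit accessible.

**Theorem 3.**

1. *If $\mathcal P$ is finite, then $\lim_{\gamma\to1}V^{\rm M}_\gamma$ exists. This requires neither rectangularity nor communication.*
2. *Fix $\epsilon\in(0,1/2)$. Consider rational RMDPs with one uncertain state and finitely many kernels, all communicating, for which $V^{\rm H}_\gamma\to1$. No algorithm distinguishes those with $\lim V^{\rm M}_\gamma>1-\epsilon$ from those with $\lim V^{\rm M}_\gamma<\epsilon$.*

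Part 1 is proved in Appendix C.

*Proof of part 2.* The value $v$ of a probabilistic finite automaton is the supremum of its acceptance probabilities over finite words. For each fixed $\delta\in(0,1/2)$, no algorithm distinguishes rational automata with $v>1-\delta$ from those with $v\le\delta$ (Condon and Lipton, 1989; Madani et al., 2003, Section 3).

Add a letter that sends accepting states to an absorbing state of reward $1$, and all other original states to an absorbing state of reward $0$. Give the original states reward $0$. This open-loop problem has a singleton $\Theta$, and $\underline J_\beta=\overline J_\beta\to v$.

Apply Theorem 1 with a rational accuracy $\delta<\epsilon/2$. The resulting RMDP satisfies $|\lim V^{\rm M}_\gamma-v|\le\delta$, which proves the claim. ∎

**Remark 2.** The guarantee of Theorem 6 of Wang et al. (2023) therefore does not extend to Markov policies. One cannot even decide whether, on a given instance, they lose almost nothing or almost everything.

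## 6 Conclusion and Future Works

For Markov controllers facing a time-homogeneous non-convex adversary, S-rectangularity and bounded diameter do not tame the long-horizon value. Our instances are large, and their diameter grows as $\epsilon\to0$. Two questions remain.

- How few states suffice for the limit to fail?
- What is the largest possible oscillation as a function of the diameter?

# Appendices

## A Proof of Theorem 1

Throughout, $o(1)$ denotes a quantity bounded by an explicit function of $h,C,R$ that tends to zero as $h\to\infty$ with $C,R$ fixed. It is uniform in all other variables.

Draw the ingredients of the key independently and uniformly. Each of its $O(Cn)$ positions takes any given value with probability at most $1/m$. In particular, any given label is live with probability at most $C/m$.

An invalid key has either a collision or a relation $x_1-x_2=x_3-x_4$ between two different unordered pairs of its positions. In such a relation some position has coefficient $\pm1$, so the relation has probability at most $1/m$. The key is therefore invalid with probability $O(C^4n^4/m)=o(1)$.

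### A.1 Items 1 and 2, and the Lower Bound

For a fixed key, the kernel is affine in $P$. Playing a sink as the label leads to $(2N-1,b)$ with probability $1/(2h^2)$, for each $b$. The chain then passes through every state of line $b$. So we may take $D=2N(1+2h^2)$.

For item 2, list the actions other than $\star$. Repeat the current action until a jump contains a zero reward, and then move to the next action. If $\rho(z)=1$, the action $(\sigma(k,z,a),a)$ never produces a zero reward. Hence at most $N|\Sigma|$ jumps contain one, and $V^{\rm H}_\gamma\ge1-2N^2|\Sigma|(1-\gamma)$.

For the lower bound, fix a word $w$. Play $\star$ at time $0$, and play $(t\bmod N,w_j)$ for $t\in[(j+1)N,(j+2)N)$. The first jump lands at time $N+\sigma(u)$ for an initial register $u$, whose segment precedes $k^*$. All later jumps are short, and those launched during the $j$th of these intervals use line $\rho(z_j)$, where $(z_j)$ is the open-loop chain. These jumps end before time $(j+2)N+m$.

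Since $1-\beta\ge N(1-\gamma)\beta$, every key gives

$$1-V_\gamma\le2N(1-\gamma)+(1-\gamma)(N+m)\sum_j\beta^{j+1}E[1-\rho(z_j)]\le2N(1-\gamma)+\Big(1+\frac1n\Big)\big(1-J_\beta(w,P)\big).$$

### A.2 The Upper Bound

Only actions at the hub matter. A randomized Markov policy is therefore a mixture of *schedules*, that is, deterministic sequences of hub actions. Fix a schedule and $P\in\Theta$. Let $i_t$ be the label at time $t$, with $i_t=\star$ for the action $\star$. For an event about the chain, $\mathbb P$ denotes the probability that the key is valid and the event occurs.

A *frame* is a residue $f\in\mathbb Z_N$. In frame $f$, time $t$ has position $t-f$, and a *round* is a time interval whose positions run from $0$ to $N-1$. Time $t$ is *wrong* for $f$ if $i_t\ne t-f$. For a time interval $I$, let $W_f(I)$ be the set of positions of its wrong times. An *$f$-restart* is a long jump caused by $\star$ at a time congruent to $f$. Put $\Gamma=2R+3$.

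A *start* is a triple $(f,I_0,u_0)$. Here $I_0$ is an interval of $m$ times whose positions in frame $f$ form a segment, and $u_0$ is a register of that segment. Let $I_1,I_2,\dots$ be the subsequent intervals of $m$ times. The *run* of the start is the chain placed at the hub at the time in $I_0$ with position $\sigma(u_0)$.

In each round of frame $f$, let $\phi_l(a)$ be the fraction of times in segment $k^*+l$ that carry the letter $a$. The *plurality letter* $\hat a$ of the round maximizes $\prod_{l=1}^R\phi_l(a)$, with ties broken by a fixed order.

The *reference sequence* $u_0,u_1,\dots$ evolves by the formula for $u'$ in rule 1, reading the plurality letter in segment $k^*$ and ignoring the confirmation test. Given $k^*$, it is independent of $\sigma$. We couple it with the run by using the same draws of $z'$ for as long as their registers agree.

The proof uses four lemmas, which are proved in A.3.

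**Lemma 1.** *For every $t\ge1$, $\mathbb P(X_t=c)=o(1)$.*

**Lemma 2.** *Fix a start $(f,I_0,u_0)$ and a frame $f^*$. Let $\tau\le\infty$ be the first time at which $|W_f([\min I_0,\tau])|=Rm$. Outside an event of probability $2C2^{-R}+o(1)$, the following hold.*

*(a) Until its first long jump, the run visits the hub once in each $I_j$. A short jump launched in $I_j$ uses line $\rho(z)$, where $z$ is the $Z$-coordinate of $u_j$.*

*(b) If $\tau<\infty$, the first long jump is launched by time $\tau+(R+1)m$.*

*(c) The first long jump, if there is one, is not an $f^*$-restart.*

For $s\ge1$, the jump *crossing* $s$ is the one launched before $s$ that lands at or after $s$.

**Lemma 3.** *Fix $f^*$ and $s>N$, and suppose $|W_f([s,T])|\ge\Gamma m$ for all $f$. Outside an event of probability $26C^22^{-R/2}+o(1)$, the following holds. If the jump crossing $s$ is short, then the next long jump is launched by time $T$ and is not an $f^*$-restart.*

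**Lemma 4.** *Suppose $W=W_{f^*}([s,T])$ has at most $\Gamma m$ elements. Call a time* safe *if its position in frame $f^*$ lies outside $W\cup\mathcal L$. Outside a set of keys of probability $o(1)$, the following hold.*

*(a) Conditionally on the key and the past, a long jump that is not an $f^*$-restart lands at a safe time with probability at least $1-(h+2)/h^2$.*

*(b) After the chain visits the hub at a safe time in $[s,T]$, all jumps launched up to time $T$ are long.*

**Proof of the upper bound.** If the action at time $0$ is not $\star$, its label is live with probability $o(1)$. We discard that event, so the first jump is long.

If the action at time $0$ is $\star$, call the first jump the *opening jump*. It begins the run of a start in frame $0$, whose initial register is drawn independently of the key. Let $(z_j)$ be the $Z$-coordinates of its reference sequence in the rounds $[(j+1)N,(j+2)N)$. Given $k^*$, this is the open-loop chain for the word $\hat w$ of plurality letters. If there is no opening jump, let $(z_j)$ be that same chain, generated independently.

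Fix $T\ge1$. Let $s$ be the largest integer in $[1,T]$ such that $|W_f([s,T])|\ge\Gamma m$ for all $f$, and let $s=1$ if there is none. In both cases some frame $f^*$ satisfies $|W_{f^*}([s,T])|\le\Gamma m$.

Let $\Lambda$ be the first long jump, other than the opening jump, that is launched by time $T$ and lands at or after $s$, if such a jump exists. There are three cases.

- *The jump crossing $s$ is long and is not the opening jump.* Then it is $\Lambda$. It can be an $f^*$-restart only if the chain is at the hub at one of at most two specified positive times in $[s-2N,s)$. By Lemma 1, this has probability $o(1)$.
- *No long jump except the opening jump is launched before $s$.* Apply Lemma 2 to the run that follows the opening jump. Outside its exceptional event, either $\Lambda$ exists and is not an $f^*$-restart, or any short jump in progress at time $T$ is described by Lemma 2(a).
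- *Neither case applies.* Then the jump crossing $s$ is short, and an earlier long jump has landed, so $s>N$. By Lemma 3, outside its exceptional event, $\Lambda$ exists and is not an $f^*$-restart.

The jump $\Lambda$ is one of at most three candidates: the at most two long jumps launched in $[s-2N,s)$, and the first one launched at or after $s$. By Lemma 4(a), with probability $1-o(1)$ every candidate that is not an $f^*$-restart lands at a safe time. By Lemma 4(b), once such a $\Lambda$ is launched, no short jump is launched up to time $T$.

It follows that, for $T$ in the $j$th round of frame $0$ and outside segment $0$,

$$\mathbb P(\text{a short jump on line 1 is in progress at time }T)\le E\rho(z_j)+28C^22^{-R/2}+o(1).\tag{A.1}$$

We now account for the other rewards, using the weights $(1-\gamma)\gamma^T$.

- Before time $N$, only time $0$ is rewarded, since the first jump is long.
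- Hub visits at positive times contribute $o(1)$, by Lemma 1.
- Times $T\ge N$ in segment $0$ have total weight $\beta(1-\gamma^m)/(1-\beta)\le1/n$.
- A long jump lasts more than $N$ steps, and away from the hub only its last $2m-1$ steps can be rewarded. These steps contribute at most $2/n$ in total.

Summing (A.1), the average of $V_\gamma$ over valid keys is at most

$$\sup_wJ_\beta(w,P)+28C^22^{-R/2}+o(1)+(1-\gamma).$$

This bound passes to mixtures of schedules. The minimum over keys is at most the average, and $P$ is arbitrary. Choose $R$ with $28C^22^{-R/2}\le\epsilon/2$, and then choose $h$ so that the $o(1)$ term and $1/n$ are at most $\epsilon/2$. These choices are effective, which completes the proof. ∎

### A.3 Proofs of the Lemmas

**Proof of Lemma 1.** A short jump from $t'$ to $t$ requires registers in consecutive segments with positions $i_{t'}$ and $i_{t'}+t-t'$. Summing over $t'\in(t-2m,t)$ gives probability at most $2m(C/m)^2$.

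A long jump landing at $t$ is launched in $[t-2N,t-N)$. At most one long jump is launched in that interval, and it lands at $t$ with conditional probability at most $h^{-2}$. ∎

**Proof of Lemma 2.** Let $t_j\in I_j$ be the time with position $\sigma(u_j)$. We exclude five events. For $E_1$, $E_2$, and $E_4$, we condition on $k^*$ and the reference sequence.

*$E_1$: $\tau<\infty$ and no $t_j\le\tau$ is wrong.* Each of the $Rm$ positions in $W_f([\min I_0,\tau])$ is the position of a wrong time in some $I_j$. On $E_1$ it is thus a forbidden value for $\sigma(u_j)$. If $e_u$ values are forbidden for register $u$, then $\sum_ue_u\ge Rm$. So $E_1$ has probability at most $\prod_u(1-e_u/m)\le e^{-R}$.

*$E_2$: the first wrong $t_j$ has a live label.* If $(u_j,\sigma(u_j))=(u,x)$, then $t_j$ is the first wrong time with position $x$ in an interval whose reference register is $u$. This time depends only on $(u,x)$, and its label differs from $x$. Given $\sigma(u)=x$, that label is live with probability at most $C/m$. There are $Cnm$ pairs $(u,x)$, so $E_2$ has probability at most $C^2n/m$.

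*$E_3$: some register of segments $k^*,\dots,k^*+R$ has its position in $W^+=W_f([\min I_0,\tau+(R+1)m])$.* The set $W^+$ is deterministic and has at most $(2R+1)m$ elements. Averaging over the $n/4$ values of $k^*$ bounds the probability by $4C(R+1)(2R+1)/n$.

*$E_4$: at the first $t_j$ in segment $k^*$ that carries a letter $b\ne\hat a$, the same round carries $b$ at all positions $\sigma(k^*+l,z,b)$, $1\le l\le R$.* Here $z$ is the $Z$-coordinate of $u_j$. As for $E_2$, the pair $(u_j,\sigma(u_j))$ determines the round and the letter $b$. By the choice of $\hat a$,

$$\prod_l\phi_l(b)\le\prod_l\sqrt{\phi_l(b)\phi_l(\hat a)}\le2^{-R}.$$

There are $Cm$ pairs, so $E_4$ has probability at most $C2^{-R}$.

*$E_5$: the label $f^*-f$ is live.* This has probability at most $C/m$.

Suppose none of these events occurs. The run follows the reference sequence until the first $t_j$ that is wrong, fails a confirmation test, or carries a letter $b\ne\hat a$ in segment $k^*$. If there is no such $t_j$, then $\tau=\infty$ by $E_1$, and all claims hold. Otherwise $t_j\le\tau$, again by $E_1$.

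If $t_j$ is wrong, its label is not live, by $E_2$. So a long jump is launched, and by $E_5$ it is not an $f^*$-restart. A failed confirmation test launches a long jump under rule 2.

In the remaining case, the run proceeds through the registers $(k^*+l,z,b)$, all by time $\tau+(R+1)m$. By $E_3$, none of these visits is at a wrong time. By $E_4$, one of them fails its test, and the coordinate $z$ is unchanged until then. This proves (a), (b), and (c). ∎

**Proof of Lemma 3.** Put $\zeta=2^{-R/2}$ and $U=[s,s+4m)$. Each time is correct, meaning not wrong, for at most one frame. Call a frame *dense* if more than $\zeta m$ times of $U$ are correct for it. There are at most $4/\zeta$ dense frames.

If the crossing jump is short, it lands at some $t_1\in[s,s+2m)$. Suppose the next two jumps, launched at $t_1$ and $t_2\in U$, are also short. Then there are registers $u,u',u''$, with $u'$ in the segment after that of $u$, such that

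$$i_{t_1}=\sigma(u),\qquad t_2-t_1\equiv\sigma(u')-\sigma(u),\qquad i_{t_2}=\sigma(u'').$$

We first show that, for most keys, this forces $u''=u'$ and forces the frame $f=t_1-i_{t_1}$ to be dense.

At most $4\sqrt m$ labels occur more than $\sqrt m$ times in $U$. With probability $1-o(1)$, none of them is live.

Now fix $t_1,u,u'$. There are at most $2mC^2$ choices, and $\sigma(u)=i_{t_1}$ has probability $1/m$. Given this equality, $t_2$ is uniform on $m$ times of $U$. The unwanted possibilities have the following conditional probabilities.

- The label $i_{t_2}$ is the position of a register other than $u$ and $u'$: at most $C/m$.
- We have $i_{t_2}=i_{t_1}$, and this label occurs at most $\sqrt m$ times in $U$: at most $m^{-1/2}$.
- We have $i_{t_2}=\sigma(u')$, so that $t_2$ is correct for $f$, but $f$ is not dense: at most $\zeta$.

The union bound gives $2C^2\zeta+o(1)$.

Outside these events, the chain from time $t_1$ is the run of a start $(f,I_0,u)$ with $f$ dense and $I_0$ meeting $[s,s+2m)$. These starts form a deterministic list with at most $12C/\zeta$ members. For each of them,

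$$|W_f([\min I_0,\,T-(R+1)m])|\ge\Gamma m-2m-(R+1)m=Rm,$$

so $\tau+(R+1)m\le T$. Apply Lemma 2(b) and (c) to every member, using the Markov property given the key. This excludes a further probability of at most $24C^22^{-R/2}+o(1)$.

It remains to consider a long jump launched at $t_1$ or $t_2$. It is launched before $s+4m\le T$. It can be an $f^*$-restart only if the chain is at the hub at the time of $U$ congruent to $f^*$, of which there is at most one. By Lemma 1, this has probability $o(1)$. ∎

**Proof of Lemma 4.** Some sink lies in $W$ with probability at most $h^2\Gamma/n=o(1)$.

Fix $d\in\mathbb Z_N$. The number of sinks $x$ with $x+d\in W$ is a sum of independent indicators with mean at most $\Gamma$. The same holds for the positions of the initial registers, since these lie in different segments. Each count reaches $h$ with probability at most $\Gamma^h/h!$. Since $2N\Gamma^h/h!=o(1)$, we may assume that both counts are below $h$ for all $d$, and that no sink lies in $W$.

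Consider a long jump launched at time $t$ with label $i$, where $i=0$ for $\star$. If its target is $x$, it lands at position $x+d$ in frame $f^*$, where $d=t-i-f^*$.

If $d\ne0$, validity of the key gives $x+d\in\mathcal L$ for at most two targets. So at most $h+2$ of the at least $h^2$ equally likely targets are unsafe. If $d=0$ and the jump is not an $f^*$-restart, the target is a sink, and every sink is safe. This proves (a).

At a safe time in $[s,T]$, the label equals the position and is not live. The next jump is therefore long, has $d=0$, and lands on a sink. Induction proves (b). ∎

## B Proof of Proposition 1

Write $\lambda=1-\beta$. A *trial* $x$ is a factor of the word that begins with $\#$ and ends just before the next $\#$. Let $\ell$ be its length. Cut it before each $1$ into blocks of lengths $\nu_1,\dots,\nu_k\ge1$, and put $e_0=\nu_1$ and $e_i=\nu_{i+1}-2\nu_i$ for $1\le i<k$.

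Suppose the process enters this trial. The closing $\#$ sends it to $\rm G$ with probability $\alpha^\ell$, and to $\bot$ with probability $\alpha^{2\ell}\psi(x)$. Otherwise it enters the next trial. Summing over the signs, with $\xi_0=1$ and $\xi_k=0$, gives

$$\psi(x)=8^{-k}\sum_{\xi_1,\dots,\xi_{k-1}}K^{\sum_{i=1}^k\nu_i(\xi_{i-1}-2\xi_i)}=8^{-k}K^{e_0}\prod_{i=1}^{k-1}\big(1+K^{e_i}+K^{-e_i}\big).$$

### B.1 Favorable Discount Factors

Take $\nu_i=2^{i-1}$. Then $\ell=2^k-1$ and $\ell\psi\le K(3/4)^k$. Repeat this trial forever, and set $\lambda=\alpha^{2\ell}\psi/\ell$.

A *cycle* begins at time $0$ and at each return from $\rm G'$ to $\rm I$. In expectation, a cycle spends at most $3\ell\alpha^{-\ell}$ steps in the searching states and $\rm G'$. It ends in $\bot$ with probability at most $\alpha^\ell\psi$.

Another cycle begins only after a geometric stay in $\rm G$, and then only with probability $1-y$. The expected discount from one cycle to the next is therefore at most

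$$(1-y)\frac{y}{y+\lambda}\le1-\frac{\sqrt\lambda}2 .$$

To see the inequality, use the first factor if $y\ge\sqrt\lambda$ and the second otherwise. Hence, for every $y$,

$$1-J_\beta\le\frac2{\sqrt\lambda}\big(3\lambda\ell\alpha^{-\ell}+\alpha^\ell\psi\big)=8\sqrt{\ell\psi}.$$

As $k\to\infty$, both this bound and $\lambda$ tend to zero.

### B.2 Unfavorable Discount Factors

For any trial, let $E=\sum_{i=0}^{k-1}|e_i|$. The inequalities $2\nu_i\le\nu_{i+1}+|e_i|\le\nu_{i+1}2^{|e_i|}$ give $2^k\le\ell\,2^E$. Therefore

$$\psi\ge8^{-k}K^E\ge\ell^{-3}2^{22E}.\tag{B.1}$$

Also, $\ell=\sum_{i=0}^{k-1}(2^{k-i}-1)e_i$ is a signed sum of $2E$ powers of two. Adding or subtracting a power of two changes the number of maximal runs of ones in a nonnegative integer by at most one. Performing the additions first, we see that $\ell$ has at most $2E$ such runs.

Let $\ell_j<2^{3j}$ have the binary expansion $(10)^j1^j$. If $\ell_j-2^j<\ell\le\ell_j$, then $\ell$ has at least $j$ runs, so (B.1) gives $\psi\ge2^{-9j+11j}=4^j$. If $\ell\le\ell_j-2^j$, then $\psi\ge2^{-9j}$ and $\alpha^\ell\ge2^{50\cdot2^j}\alpha^{\ell_j}$. In both cases $\alpha^\ell\psi\ge4^j\alpha^{\ell_j}$.

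Choose $y=\sqrt\lambda=2^j\alpha^{\ell_j}$. Then every trial satisfies

$$\alpha^{2\ell}\psi+\lambda\ge2^jy\,\alpha^\ell .\tag{B.2}$$

The first term suffices when $\ell\le\ell_j$, and the second when $\ell>\ell_j$.

Fix any word. For each of its trials, let $\eta$ be the probability of entering it, multiplied by $\beta^{t+1}$, where $t$ is the time of its closing $\#$. The state $\bot$ is entered at most once, and the closing times are distinct. Hence $\sum\eta\,\alpha^{2\ell}\psi\le1$ and $\lambda\sum\eta\le1$.

By (B.2), the expected discounted number of entries into $\rm G$ is $\sum\eta\,\alpha^\ell\le2^{1-j}/y$. Each entry earns at most $\lambda/y$ in $\rm G$ and leads directly to $\top$ with probability $y$, for a total of at most $2y$. Thus $\overline J_\beta\le2^{2-j}$. Letting $j\to\infty$ completes the proof. ∎

## C Proof of Theorem 3, Part 1

We compress a policy designed for a very long horizon into one for a shorter horizon, preserving its payoff under all kernels at once.

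A finite sequence of Markov decision rules determines one stochastic matrix for each $p\in\mathcal P$. These tuples of matrices form a bounded set. So for every integer $k\ge2$ there is an $L$ such that every finite sequence has a *shortcut*: a sequence of length at most $L$ whose matrices differ from its own by at most $k^{-2}$ in each row, in $\ell^1$.

Take $\gamma$ close to one, with $1-\gamma\le1/k$. Split time into consecutive intervals $B_1,\dots,B_k$, each longer than $L$, whose weights $(1-\gamma)\sum_{t\in B_j}\gamma^t$ are within $1-\gamma$ of $1/k$.

Let $\gamma'$ be much closer to one, and let $\pi$ be a Markov policy. Write $g_t\in[0,1]^{\mathcal P}$ for its vector of expected rewards at time $t$. Draw $U_j$ independently and uniformly from $[(j-1)/k,j/k]$, and let $T_j$ be the $U_j$-quantile of the geometric law $t\mapsto(1-\gamma')\gamma'^{\,t}$. Then

$$\frac1k\sum_{j=1}^kEg_{T_j}=\big(V_{\gamma'}(\pi,p)\big)_{p\in\mathcal P}.$$

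For $j<k$, define

$$Y_j=(1-\gamma)\sum_{t\in B_j}\gamma^t\,g_{T_j+t-\min B_j}.$$

Let $\gamma'\to1$ with $k$ and $\gamma$ fixed. With probability tending to one, $T_{j+1}\ge T_j+|B_j|$ for all $j<k$. A bounded shift of $T_j$ changes its law by a vanishing amount in total variation. Thus, uniformly in $\pi$, the $p$-coordinate of $E\sum_{j<k}Y_j$ is at least

$$V_{\gamma'}(\pi,p)-\frac1k-k(1-\gamma)-o(1),$$

where $o(1)$ now refers to $\gamma'\to1$.

The $Y_j$ are independent, with coordinates in $[0,2/k]$. Each coordinate of their sum therefore has variance at most $1/k$. By Chebyshev's inequality, some realization has the stated spacing and has every coordinate of the sum within $2\sqrt{|\mathcal P|/k}$ of its mean. Fix such a realization.

Define a new Markov policy as follows. In $B_j$, for $j<k$, first play the shortcut of the rules of $\pi$ that lie after the last copied rule and before time $T_j$. For $j=1$, these are all the rules before $T_1$. Then copy $\pi$ from time $T_j$ until $B_j$ ends. Play arbitrarily in $B_k$.

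Stochastic matrices do not expand $\ell^1$ distances, so the shortcuts perturb each state distribution by at most $1/k$ in total. The delay in each interval costs at most $2L(1-\gamma)$. Choosing $\pi$ nearly optimal for $\gamma'$ gives

$$V^{\rm M}_\gamma\ge\limsup_{\gamma'\to1}V^{\rm M}_{\gamma'}-\frac2k-2\sqrt{\frac{|\mathcal P|}k}-(2L+1)k(1-\gamma).$$

Let $\gamma\to1$ and then $k\to\infty$. The limit inferior is at least the limit superior, so the limit exists. ∎
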